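# E- AND MV-OPTIMAL CIRCULAR DESIGNS FOR TOTAL EFFECTS IN FEW COMPLETE BLOCKS

Claude

*Autonomous unpublished manuscript*

Neighbor balance for $t$ treatments needs at least $t-1$ complete blocks. We ask how precisely total effects can be compared when the number $b\ge2$ of blocks of length $t\ge4$ is fixed. For uncorrelated observations with $q$ neighbor effects, we show that every circular design with no self neighbor estimates some difference of total effects with variance at least $2(q+1)\sigma^2/(b-1)$. For $q=1$ and odd $b\ge5$, all differences can have exactly this variance, for arbitrarily many treatments. The resulting designs are E- and MV-optimal among designs with no self neighbor, and we find every $t>2b+2$ for which they exist. For $q\ge2$, all differences can attain the bound only if $t=qb+1$. Then, for $q=1$, we give efficiency bounds for other sizes and some designs in long blocks that are E-optimal among all circular designs.

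**1. Introduction.** A variety trial commonly has many treatments and a few complete replicates. If plots interfere with their neighbors, the performance of a variety grown alone is measured by its *total effect*, the sum of its direct and neighbor effects. Bailey and Druilhet (2004) proved that circular neighbor-balanced designs (CNBDs) are universally optimal for total effects among designs with no self neighbor. They also pointed out that such designs need a multiple of $t-1$ replicates. With five replicates, a CNBD can accommodate at most six treatments.

Ai, Ge and Chan (2007) extended the optimality theorem to longer ranges of interference. Druilhet and Tinsson (2012) and Kong, Zhang and Zheng (2022) found optimal approximate designs when self neighbors are allowed, and the latter obtain efficient exact designs by integer programming. Complete blocks too few for neighbor balance have been studied for direct and neighbor effects separately. See Filipiak, Różański, Sawikowska and Wojtera-Tyrakowska (2008) for E-optimality with $t-2$ blocks, and Filipiak and Markiewicz (2012) and Bailey, Cameron, Filipiak, Kunert and Markiewicz (2017) for weakly balanced designs. In these results the number of blocks grows with $t$.

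Here we fix the number of blocks. With one-sided neighbor effects, a CNBD for $b+1$ treatments in $b$ complete blocks estimates every difference of total effects with variance $4\sigma^2/(b-1)$. How much of this precision must be given up in order to compare more treatments?

For odd $b\ge5$ and suitable $t$, the answer is none. Five complete blocks can estimate all differences among $9,12,15,\ldots$ treatments with variance exactly $\sigma^2$. Seven can do so for $12,16,20,\ldots$ treatments with variance $2\sigma^2/3$. No design of the same size with no self neighbor has a smaller maximum variance. This phenomenon is peculiar to one-sided effects. With two-sided effects the bound is $6\sigma^2/(b-1)$, and all differences can attain it only when $t=2b+1$.

The usual method of maximizing the trace of the information matrix does not yield the one-sided results. We bound instead a trace weighted by the design's own neighbor counts. For one-sided effects, equality leads to digraphs classified by Jørgensen (2015). Arranging these digraphs in blocks is a decomposition problem, most of which was solved by Ng (1998) and Lacaze-Masmonteil (2024). We supply the remaining cases that we need. The contribution of this paper is the inequality, the analysis of equality and the resulting optimality theorems.

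**2. The designs and the models.** Let $\Omega_{(t,b,k)}$ be the set of circular designs with $t$ treatments and $b$ blocks of $k$ inner plots. Write $d(u,j)$ for the treatment on plot $j$ of block $u$. Border plots are treated so that $j$ may be read modulo $k$. The observations are uncorrelated with variance $\sigma^2$, which we take to be $1$. For $q\ge1$, the model is

$$(\mathcal Mq)\qquad \mathbb E(Y_{u,j})=\beta_u+\sum_{a=0}^{q}\tau^{(a)}_{d(u,j+a)},$$

and the vector of total effects is $\phi=\tau^{(0)}+\cdots+\tau^{(q)}$. Shifting the window $j,\ldots,j+q$ merely renumbers the observations in each block. Thus $(\mathcal M1)$ and $(\mathcal M2)$ are the one-sided and two-sided models of Bailey and Druilhet (2004).

We assume throughout that $t\ge4$ and that the average replication $r=bk/t$ is an integer with $r\ge2$. Except in Section 5.2, we also assume that $q+1<k\le t$. Put

$$h=q+1,\qquad c=\frac{r-1}{h},\qquad \kappa=r-c=\frac{qr+1}{h}.$$

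A block is *complete* if it contains each treatment once. Competing designs need not be binary or equireplicate.

DEFINITION 1. Under $(\mathcal Mq)$, a design has *no self neighbor* if $d(u,j)\ne d(u,j+\ell)$ for all $u$, $j$ and $1\le\ell\le q$.

DEFINITION 2. Let $N\ge3$ and $s\ge2$, and divide $t=Ns$ treatments into $N$ groups of size $s$, arranged in a cycle. A *ring design* has $b=2s-1$ complete blocks, in which the right neighbors of each treatment are the other members of its own group and all the members of the next group, once each.

Here is a ring design with groups $\{0,1,2\},\ldots,\{12,13,14\}$. Rows are blocks, and border plots are omitted.

$$\left[\begin{array}{ccccccccccccccc}
0&1&2&3&4&5&6&7&8&11&9&10&13&12&14\\
0&2&1&3&5&4&6&8&7&10&9&11&14&12&13\\
2&0&4&8&6&9&12&1&5&3&7&11&10&14&13\\
1&0&5&7&6&10&11&12&2&4&3&8&9&13&14\\
0&3&6&11&13&1&4&7&9&14&2&5&8&10&12
\end{array}\right]$$

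Let $C$ be the information matrix of $d$ for $\phi$. Let $\mu(d)$ be its smallest eigenvalue on the space of contrasts. Let $V(d)$ be the largest variance of the estimator of a difference $\phi_i-\phi_j$, taken as infinite if some difference is not estimable. A design is *E-optimal* if it maximizes $\mu$, and *MV-optimal* if it minimizes $V$. Write $J$ for the matrix of ones and $Q=I-t^{-1}J$.

DEFINITION 3. A design with no self neighbor is *extremal* if $C=cQ$, that is, if every difference of total effects is estimated with variance $2h/(r-1)$.

**3. Some technical tools.** Let $e_i$ be the $i$th unit vector, and put $\gamma_{ij}=(e_i-e_j)'C(e_i-e_j)$. Since $C$ has zero row sums, Rayleigh quotients and the Cauchy–Schwarz inequality give, for $i\ne j$,

$$\mu(d)\le\frac{t\,C_{ii}}{t-1},\qquad \mu(d)\le\frac{\gamma_{ij}}2,\qquad V(d)\ge\frac4{\gamma_{ij}}.\tag{1}$$

Let $B$ and $T_a$ be the incidence matrices of $\beta$ and $\tau^{(a)}$. By circularity, $B'T_a$ does not depend on $a$, and $T_a'T_{a+\ell}=S_\ell$ depends only on $\ell$. Here $S_{-\ell}=S_\ell'$, and $S_0=R$ is the diagonal matrix of the replications $r_i$. We write $S=S_1$. Its $(i,j)$ entry counts the times that $j$ is the right neighbor of $i$.

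Write $\mathrm{pr}_{(X)}$ for the orthogonal projector onto the column space of $X$, and $\|X\|^2=\operatorname{tr}(X'X)$. Let $P$ be the orthogonal projector onto the nuisance space, which is spanned by the columns of $B$ and of all $T_a-T_0$. Then $W=(I-P)T_a$ does not depend on $a$, and for every $a$,

$$C=W'W=W'T_a,\qquad G:=R-C=T_a'PT_a.\tag{2}$$

Define

$$\bar T=\frac1h\sum_{a}T_a,\qquad Z_a=h(T_a-\bar T),\qquad A_a=\sum_{a'\ne a}S_{a'-a},$$

$$\Delta_a=T_a'Z_a=qR-A_a,\qquad \Lambda=\sum_a\Delta_a ,$$

where $a$ and $a'$ run from $0$ to $q$. We have $PZ_a=Z_a$, $B'Z_a=0$ and $\Delta_a'=\Delta_{q-a}$, and each $\Delta_a$ has zero row and column sums. Since $\sum_aZ_a=0$,

$$\sum_aZ_a'Z_a=h\Lambda.\tag{3}$$

Moreover, $\Lambda=\sum_{i<j}w_{ij}(e_i-e_j)(e_i-e_j)'$ is the Laplacian of a graph whose weights satisfy

$$w_{ij}=\sum_a(A_a)_{ij}\ge q\nu_{ij},\qquad\text{where }\nu_{ij}=(S+S')_{ij}.$$

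If $x$ is the indicator of a component of this graph, then $T_0x$ is constant on each block, so $Cx=0$. Hence the graph is connected whenever $\mu(d)>0$.

For $q=1$ we write $\Delta=\Delta_0=R-S$. In this case $Z_0=T_0-T_1$, $Z_0'Z_0=\Lambda=\Delta+\Delta'$ and $P=\mathrm{pr}_{(B)}+\mathrm{pr}_{(Z_0)}$. If all treatments occur equally often in every block, it follows that

$$C=rQ-\Delta\Lambda^+\Delta'.\tag{4}$$

The first lemma below is elementary. The second is our main tool, and it allows self neighbors and any block length.

LEMMA 1. *For a design with no self neighbor, $\gamma_{ij}\le(r_i+r_j-\nu_{ij})/h$ and $C_{ii}\le r_i(1/h-1/k)$.*

LEMMA 2. *If every treatment occurs in the design, then $G$ is positive definite and*

$$h\operatorname{tr}(G\Lambda)\ge\sum_a\|\Delta_a\|^2 .$$

*Equality implies that $Z_a=PT_aG^{-1}\Delta_a$ for every $a$.*

PROOF OF LEMMA 1. We have $C=\bar T'(I-P)\bar T\le\bar T'\bar T-\bar T'\mathrm{pr}_{(B)}\bar T$. The matrix $\bar T'\bar T$ has diagonal entries $r_i/h$ and off-diagonal entries $w_{ij}/h^2\ge\nu_{ij}/(2h)$. This gives the first bound. If treatment $i$ occurs $n_{iu}$ times in block $u$, then the $i$th diagonal entry of $\bar T'\mathrm{pr}_{(B)}\bar T$ is $\sum_un_{iu}^2/k\ge r_i/k$. This gives the second. $\square$

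PROOF OF LEMMA 2. If $Gx=0$, then $PT_ax=0$ for all $a$, so $(T_1-T_0)x=P(T_1-T_0)x=0$. Thus $T_0x$ is constant on each block. Hence $T_0x=PT_0x=0$, and $x=0$.

By (2), the projection of $Z_a$ onto the column space of $PT_a$ is $PT_aG^{-1}\Delta_a$. Therefore $Z_a'Z_a\ge\Delta_a'G^{-1}\Delta_a$. By (3),

$$h\operatorname{tr}(G\Lambda)\ge\sum_a\operatorname{tr}(G\Delta_a'G^{-1}\Delta_a),$$

with equality only if each $Z_a$ equals its projection.

Now use an orthonormal basis in which $G$ is diagonal, with entries $g_i>0$. For any square matrix $X$,

$$\operatorname{tr}(GX'G^{-1}X)+\operatorname{tr}(GXG^{-1}X')=\sum_{i,j}X_{ij}^2\Big(\frac{g_i}{g_j}+\frac{g_j}{g_i}\Big)\ge2\|X\|^2.$$

Sum this over $X=\Delta_0,\ldots,\Delta_q$. Transposition permutes these matrices, so the result follows. $\square$

We need two combinatorial facts. If a digraph has adjacency matrix $A$, its *$s$-fold expansion* has adjacency matrix $(A+I)\otimes J_s-I$. Thus the matrix $S$ of a ring design is an expansion of a directed cycle. The following is the part of Theorems 13 and 14 of Jørgensen (2015) that we use. In his terminology it concerns normally regular digraphs with $\mu=0$.

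PROPOSITION 3 [Jørgensen (2015)]. *Let $b$ be odd. Suppose that the $(0,1)$ adjacency matrix $S$ of a connected loopless digraph satisfies $SS'=bI+\frac12(b-1)(S+S')$. Then the digraph is an expansion either of a directed cycle of length at least five, or of a regular digraph of some outdegree $e\ge0$ on $2e+1$ or $2e+2$ vertices.*

LEMMA 4. *Let $N\ge3$ and $s\ge2$. A ring design with $N$ groups of size $s$ exists if and only if $s\ge3$.*

The proof of Lemma 4, with the attribution of its known cases, is in the Appendix.

**4. Optimality for total effects with fixed replication.** We first state the bound, and then describe when it is attained. The assumptions on $t$, $k$ and $r$ are those of Section 2.

THEOREM 5. *Under $(\mathcal Mq)$, every design in $\Omega_{(t,b,k)}$ with no self neighbor satisfies*

$$\mu(d)\le\frac{r-1}{q+1},\qquad V(d)\ge\frac{2(q+1)}{r-1}.$$

*The first bound is attained if and only if $d$ is extremal. In particular, an extremal design is E- and MV-optimal among designs of the same size with no self neighbor.*

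THEOREM 6. *Under $(\mathcal M1)$, a design is extremal if and only if its blocks are complete and*

$$S'S=bI+\tfrac12(b-1)(S+S').\tag{5}$$

*Every ring design is extremal.*

THEOREM 7. *Under $(\mathcal M1)$, let $b\ge2$ and $t>2b+2$. Then $\Omega_{(t,b,t)}$ contains an extremal design if and only if $b$ is odd, $b\ge5$ and $(b+1)/2$ divides $t$. In that case, the E-optimal designs among those with no self neighbor are exactly the ring designs.*

THEOREM 8. *Under $(\mathcal Mq)$ with $q\ge2$, a design is extremal if and only if its blocks are complete, $t=qb+1$ and $A_a=J-I$ for every $a$.*

PROOF OF THEOREM 5. By (1), both bounds follow if some pair has $\gamma_{ij}\le2c$.

Suppose first that $d$ is equireplicate. Each $A_a$ has nonnegative integer entries, zero diagonal and row sums $qr$. Hence

$$\|\Delta_a\|^2\ge tqr(qr+1),\tag{6}$$

with equality if and only if $A_a$ is a $(0,1)$ matrix. Since $\operatorname{tr}\Lambda=htqr$, Lemma 2 gives $\operatorname{tr}(G\Lambda)\ge\kappa\operatorname{tr}\Lambda$. As $C=rI-G$, we obtain

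$$\sum_{i<j}w_{ij}\gamma_{ij}=\operatorname{tr}(C\Lambda)\le c\operatorname{tr}\Lambda=2c\sum_{i<j}w_{ij}.\tag{7}$$

So the required pair exists.

If in addition $\mu(d)=c$, then $C-cQ$ is nonnegative definite and all $\gamma_{ij}\ge2c$. By (7), $(C-cQ)(e_i-e_j)=0$ whenever $w_{ij}>0$. The graph is connected, so these vectors span the contrasts, and $C=cQ$. Conversely, $C=cQ$ gives $\mu(d)=c$.

Now suppose that $r_1\le\cdots\le r_t$ are not all equal, so that $r_1\le r-1$. By (1), Lemma 1 and $k\le t$,

$$\mu(d)\le\frac{r_1(t-h)}{h(t-1)}<c.$$

It remains to find a pair with $\gamma_{ij}\le 2c$. If $r_1+r_2\le2r-2$, Lemma 1 gives $\gamma_{12}\le2c$. Otherwise put $r_1=r-\delta$. Then $r_2\ge r+\delta-1$, so $(t-1)(\delta-1)\le\delta$. Since $t\ge4$, this forces $\delta=1$, and the replications are $r-1,r,\ldots,r,r+1$.

If treatment $1$ is adjacent to a treatment $j$ of replication $r$, then $r_1+r_j-\nu_{1j}\le2r-2$. If not, then $\nu_{1t}=2(r-1)\ge2$, and the same inequality holds for $j=t$. Lemma 1 completes the proof. $\square$

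Before proving the other theorems, we record some consequences of equality. Let $d$ be extremal. The preceding proof shows that $d$ is equireplicate. Equality holds in (7), and hence in (6) and in Lemma 2. Thus *every $A_a$ is a $(0,1)$ matrix*. Also $G$ acts as $\kappa I$ on contrasts, so

$$\kappa Z_a=PT_a\Delta_a,\qquad \kappa Z_a'Z_a=\Delta_a'\Delta_a.\tag{8}$$

Multiply the first equation by $B'$ and sum over $a$ to get $B'T_0\Lambda=0$. By connectedness, each row of $B'T_0$ is constant. Since $k\le t$, *the blocks are complete*, and $r=b$.

PROOF OF THEOREM 6. For complete blocks we have $\Delta=bI-S$ and $\kappa=(b+1)/2$, so (5) is equivalent to $\Delta'\Delta=\kappa\Lambda$. An extremal design satisfies this by (8).

Conversely, suppose that the blocks are complete and $\Delta'\Delta=\kappa\Lambda$. Then $\Lambda$ has rank $t-1$, so the column space of $\Delta$ is the space of contrasts. Hence $\Delta\Lambda^+\Delta'=\kappa\,\mathrm{pr}_{(\Delta)}=\kappa Q$, and (4) gives $C=cQ$.

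For a ring design, $F=S+I=(I+H)\otimes J_s$, where $H$ is a cyclic permutation matrix. Therefore $F'F=s(F+F')$, which is (5) with $b=2s-1$. $\square$

PROOF OF THEOREM 7. Let $d$ be extremal. Then $S=A_0$ is the $(0,1)$ adjacency matrix of a connected loopless digraph, and it satisfies (5).

If $b$ is even, then (5) forces all entries of $S+S'$ to be even, so $S$ is symmetric. It also shows that nonadjacent vertices have no common neighbor. A connected graph with this property is complete, so $t=b+1$, which is excluded.

Thus $b$ is odd. Equation (5) says that $(S-cI)/\kappa$ is orthogonal, so $SS'=S'S$ and Proposition 3 applies. In its second alternative, $b=s(e+1)-1$ and $t\le s(2e+2)=2b+2$, which is again excluded. Hence $d$ is a ring design with $s=(b+1)/2$, and Lemma 4 gives $s\ge3$.

Conversely, under the stated conditions Lemma 4 provides a ring design. The remaining assertions follow from Theorems 5 and 6. $\square$

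PROOF OF THEOREM 8. Let $d$ be extremal. Then $F_a=I+A_a=h\kappa I-\Delta_a$ is a $(0,1)$ matrix. Fix $a$ with $0\le a<q$. Substitute $PT_a=T_a-W$ in the first equation of (8), and subtract the corresponding equation for $a+1$. This gives

$$T_aF_a-T_{a+1}F_{a+1}=W(F_a-F_{a+1}).$$

Let $f$ and $g$ be corresponding columns of $F_a$ and $F_{a+1}$, and put

$$z=f-g,\qquad y=T_af-T_{a+1}g=Wz.$$

The vector $z$ is a contrast, and all entries of $y$ and $z$ lie in $\{0,1,-1\}$. By (2), $y'T_{a'}z=y'y$ for every $a'$. Since $y'y$ counts the nonzero entries of $y$, each $T_{a'}z$ must agree with $y$ wherever $y$ is nonzero.

Suppose that $y_{u,j}=\varepsilon\ne0$. Then $z$ equals $\varepsilon$ on all of $d(u,j),\ldots,d(u,j+q)$. So $(f,g)$ is constant on these treatments: it is $(1,0)$ if $\varepsilon=1$ and $(0,1)$ if $\varepsilon=-1$. If $a\le q-2$, it follows that

$$y_{u,j+1}=f_{d(u,j+a+1)}-g_{d(u,j+a+2)}=\varepsilon.$$

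If $a=q-1$, then $a\ge1$, and in the same way $y_{u,j-1}=\varepsilon$. In either case, repetition shows that $y=\varepsilon$ throughout block $u$. This contradicts $B'y=B'Wz=0$.

Hence $y=0$. As $y'y=cz'z$, we get $z=0$. So all the $\Delta_a$ equal the symmetric matrix $D=\Lambda/h$, which has rank $t-1$. Equations (3) and (8) give $D^2=h\kappa D$, so $D=(qb+1)Q$. The off-diagonal entries of $D$ are $0$ or $-1$. Therefore $t=qb+1$ and $A_a=J-I$.

Conversely, under the stated conditions $T_a'\bar T=\{(b-1)I+J\}/h$ for every $a$. So $\bar TQ$ is orthogonal to each $T_a-T_0$. It is also orthogonal to $B$, because the blocks are complete. Hence $C=Q\bar T'\bar TQ=cQ$. $\square$

EXAMPLE. The design displayed in Section 2 has $C=2Q$ under $(\mathcal M1)$. All $105$ differences have variance $\sigma^2$, although $45$ pairs of treatments are never adjacent. A CNBD would need at least $14$ complete blocks.

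EXAMPLE. Let $t\ge11$ be a prime congruent to $3$ modulo $8$. Take one block $(0,x,2x,\ldots,(t-1)x)$ for each nonzero square $x$ modulo $t$, as in Construction 1 of Bailey et al. (2017). Both $-1$ and $2$ are nonsquares, so $S_1+S_1'=S_1+S_2=J-I$. By Theorem 8 this design is extremal under $(\mathcal M2)$. Thus Theorem 5 is sharp for two-sided effects too.

REMARK. For $t\le2b+2$, the extremal designs under $(\mathcal M1)$ include the CNBDs in $t-1$ complete blocks, and the complete block designs for which $S$ is a doubly regular tournament. We do not settle existence in this range. Nor do we claim that ring designs are A- or D-optimal. Lemma 1 gives $\operatorname{tr}C\le b(t-2)/2$ for every competitor with no self neighbor, so their A- and D-efficiencies in that class exceed $1-1/b$.

**5. Efficiency, and designs with self neighbors.** This section concerns model $(\mathcal M1)$ only.

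5.1. *Other numbers of treatments and blocks.* When the conditions of Theorem 7 fail, we do not know the exact optimum. However, the bound on $\mu$ in Theorem 5 is correct to within an absolute constant for all large $t$.

PROPOSITION 9. *Let $b\ge5$, $s=\lfloor(b+1)/2\rfloor$ and $t\ge2s^2$. There is a design in $b$ complete blocks with*

$$\mu(d)\ge s-4-\frac4{s-1}\ge\frac b2-6.$$

*Its E- and MV-efficiencies among designs with no self neighbor therefore tend to $1$ as $b\to\infty$, uniformly in $t\ge 2s^2$.*

PROOF. Adding a block cannot decrease $C$, so we may assume that $b=2s-1$. Take a ring design with $N=\lceil t/s\rceil\ge2s$ groups, and let $\Delta$ and $\Lambda$ be its matrices. Choose $Ns-t\le s-1$ groups, no two of them consecutive. Delete one treatment from each chosen group and close the gaps in the blocks. Call the new design $d$, with matrices $\tilde\Delta$ and $\tilde\Lambda$.

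Let $x$ be a vector indexed by the remaining treatments. Extend it to $\hat x$ by giving each deleted treatment the mean of the rest of its group. Let $m_g$ and $U_g$ be the mean and the corrected sum of squares of $\hat x$ in group $g$. Summing $(\hat x_i-\hat x_j)^2$ over the arcs $i\to j$ of $S$ gives

$$E:=\hat x'\Lambda\hat x=4s\sum_gU_g+s^2\sum_g(m_g-m_{g+1})^2.$$

The arcs incident with deleted treatments contribute at most

$$2\sum_gU_g+s\sum_g(m_g-m_{g+1})^2\le E/s.$$

Hence $x'\tilde\Lambda x\ge(1-1/s)E$.

A remaining treatment $i$ has at most one deleted right neighbor. If it has none, then $(\tilde\Delta x)_i=(\Delta\hat x)_i$. If $i,v,j$ are consecutive in a block and $v$ is deleted, then

$$(\tilde\Delta x)_i=(\Delta\hat x)_i+\hat x_v-\hat x_j.$$

Each arc leaving a deleted treatment occurs in one such correction, so the squared corrections sum to at most $E/s$. Since $\Delta'\Delta=s\Lambda$, we obtain

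$$\|\tilde\Delta x\|^2\le\big(\sqrt{sE}+\sqrt{E/s}\big)^2\le\frac{(s+1)^2}{s-1}\,x'\tilde\Lambda x.$$

Thus the eigenvalues of $\tilde\Delta\tilde\Lambda^+\tilde\Delta'$ are at most $s+3+4/(s-1)$, and (4) gives the bound on $\mu(d)$. The last assertion follows from Theorem 5 and $V(d)\le2/\mu(d)$. $\square$

5.2. *Long blocks.* Bailey and Druilhet (2004) showed that self neighbors are advantageous in long blocks. Lengthening the plots of an extremal design exploits this without increasing the number of blocks.

THEOREM 10. *Let $d^*\in\Omega_{(t,b,t)}$ be extremal under $(\mathcal M1)$, and let $n\ge b(t-1)/2$ be an integer. Replace each inner plot by $n$ consecutive plots with the same treatment. The resulting design has $C=\{nb-(b+1)/2\}Q$ and is E-optimal among all designs in $\Omega_{(t,b,nt)}$.*

PROOF. Put $r=nb$, $k=nt$ and $\mu^*=r-(b+1)/2$. Lengthening does not change $\Delta$ or $\Lambda$, so (4) gives $C=\mu^*Q$. The matrix $S$ of $d^*$ is a $(0,1)$ matrix with zero diagonal, so $b<t$ and $r<k$.

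Suppose that a design $d$ has $\mu(d)>\mu^*$. In the rest of the proof all matrices refer to $d$. Let $m_i=\Delta_{ii}$ be the number of times that $i$ is followed by a different treatment. Then $\Lambda_{ii}=2m_i$. Projecting $T_0e_i$ onto the columns of $B$ and onto $Z_0e_i$ gives

$$C_{ii}\le r_i-\frac1k\sum_un_{iu}^2-\frac{m_i}2.\tag{9}$$

Consider a treatment with $r_i\le r$. If it is absent from some block, then $C_{ii}\le r_i-r_i^2/\{(b-1)k\}$. This expression increases for $r_i\le r$, because $t\ge4$ and $b\ge2$. By (1),

$$\mu(d)\le r-\frac{r}{(b-1)(t-1)}\le r-\frac{b^2}{2(b-1)}<\mu^*,$$

a contradiction. So the treatment occurs in every block. It fills no block, since $r<k$, and therefore $m_i\ge b$.

If some $r_i\le r-1$, then (9) and $bk=rt$ give

$$C_{ii}\le r-1-\frac{(r-1)^2}{rt}-\frac b2<r-1-\frac{r-2}t-\frac b2.$$

By (1) and $b\ge2$, this implies $\mu(d)<r-1-b/2<\mu^*$, another contradiction.

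Hence $d$ is equireplicate and all $m_i\ge b$. The off-diagonal entries in row $i$ of $\Delta$ are integers with sum $-m_i$. By Lemma 2,

$$\operatorname{tr}(G\Lambda)\ge\|\Delta\|^2\ge\sum_i(m_i^2+m_i)\ge\frac{b+1}2\operatorname{tr}\Lambda.$$

Thus $\mu(d)\operatorname{tr}\Lambda\le\operatorname{tr}(C\Lambda)\le\mu^*\operatorname{tr}\Lambda$, which contradicts $\mu(d)>\mu^*$. $\square$

## APPENDIX

PROOF OF LEMMA 4. A ring design is a decomposition into directed Hamilton cycles of the wreath product $\vec C_N\wr K_s^*$, where $\vec C_N$ is a directed cycle and $K_s^*$ is the complete symmetric digraph. We use three known results.

1. For even $N\ge4$ and $s\ge3$, this product has such a decomposition [Lacaze-Masmonteil (2024)].
2. If two digraphs have such decompositions, the first has odd order and the second has order at least three, then their wreath product has one [Ng (1998)].
3. For $s\ge3$ with $s\ne4,6$, the digraph $K_s^*$ has such a decomposition. This is classical for odd $s$ and due to Tillson (1980) for even $s$.

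It remains to exclude $s=2$, and to treat $s=4$ and $s=6$ with $N$ odd.

*The case $s=2$.* A Hamilton cycle passes from each group to the next the same positive number of times. There are four arcs between consecutive groups, so these numbers must be $1,1,2$ for the three blocks. Name the treatments so that the first block is $(x_1,y_1,\ldots,x_N,y_N)$. The second must then be $(y_1,x_1,\ldots,y_N,x_N)$. The unused arcs are $x_g\to x_{g+1}$ and $y_g\to y_{g+1}$. They form two cycles, so there is no third block.

*The case $s=4$.* The following seven cycles use each arc of $K_8^*$ once:

$$(20\,56\,31\,47),\quad(30\,64\,21\,57),\quad(02\,76\,13\,54),\quad(03\,67\,12\,45),$$

$$(10\,74\,32\,65),\quad(01\,75\,23\,46),\quad(0\,4\,1\,6\,2\,5\,3\,7).$$

This solves the decomposition problem for the two groups $\{0,1,2,3\}$ and $\{4,5,6,7\}$. The visits to the last group consist of each single treatment $x$ once and each ordered pair $xy$ of distinct treatments once.

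Introduce a new group of copies $x'$. Replace each visit $x$ by $xx'$, and each visit $xy$ by $xyx'y'$. The arcs $x\to x'$ and $y\to x'$ are exactly the arcs from the old last group to the new one. Each arc within the new group occurs once, and the arcs returning to the first group now start from the copies. The visits to the new last group have the same form as before, so induction gives every $N\ge3$.

*The case $s=6$, $N$ odd.* Label each of the groups $1,\ldots,N$ by $\mathbb Z_6$. For $p\in\mathbb Z_6$, let $\theta_p$ be the cycle $(0\,1\,2)$ if $p$ is even, and the transposition $(0\,1)$ if $p$ is odd. Give color $p$ to the arc from $x$ in group $g$ to the following element of the next group:

$$\begin{cases}\theta_p(x)+p,&g=1,\\ x+p,&g=2,\\ x+p+(-1)^p,&g=3,\\ x+(-1)^gp,&g\ge4.\end{cases}$$

Every arc between groups receives exactly one color. For $g=1$ this holds because the parity of $\theta_p(x)$ does not depend on $p$.

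One circuit of the groups in color $p$ sends $x$ to $\theta_p(x)+3p+(-1)^p$. This permutation is $(0\,2\,1\,3\,4\,5)$ for even $p$ and $(0\,3\,5\,1\,2\,4)$ for odd $p$. So each color is a Hamilton cycle. Keep five of them as blocks.

Relabel within groups so that the sixth cycle joins $x$ to $x$ between consecutive groups, except that it joins $x$ in group $N$ to $x+1$ in group $1$. The six paths

$$(x,\ x+1,\ x-1,\ x+2,\ x-2,\ x+3),\qquad x\in\mathbb Z_6,$$

of Williams (1949) decompose $K_6^*$. All involutions of six points without fixed points are conjugate. Hence, for any such involution $\pi$, the digraph $K_6^*$ decomposes into Hamilton paths running from $x$ to $\pi(x)$.

Use $\pi(x)=1-x$ in group $1$, $\pi(x)=3-x$ in group $2$, and $\pi(x)=x+3$ in the other groups. Since $N$ is odd, applying these in order sends $x$ to $x-1$. The arcs of the sixth cycle therefore join the paths into six cycles, each of which closes after one circuit and visits every treatment. These are the remaining six blocks. $\square$

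## REFERENCES

AI, M., GE, G. and CHAN, L.-Y. (2007). Circular neighbor-balanced designs universally optimal for total effects. *Sci. China Ser. A* **50** 821–828.

BAILEY, R. A., CAMERON, P. J., FILIPIAK, K., KUNERT, J. and MARKIEWICZ, A. (2017). On optimality and construction of circular repeated-measurements designs. *Statist. Sinica* **27** 1–22. arXiv:1410.1661.

BAILEY, R. A. and DRUILHET, P. (2004). Optimality of neighbor-balanced designs for total effects. *Ann. Statist.* **32** 1650–1661.

DRUILHET, P. and TINSSON, W. (2012). Efficient circular neighbour designs for spatial interference model. *J. Statist. Plann. Inference* **142** 1161–1169.

FILIPIAK, K. and MARKIEWICZ, A. (2012). On universal optimality of circular weakly neighbor balanced designs under an interference model. *Comm. Statist. Theory Methods* **41** 2356–2366.

FILIPIAK, K., RÓŻAŃSKI, R., SAWIKOWSKA, A. and WOJTERA-TYRAKOWSKA, D. (2008). On the E-optimality of complete designs under an interference model. *Statist. Probab. Lett.* **78** 2470–2477.

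JØRGENSEN, L. K. (2015). Normally regular digraphs. *Electron. J. Combin.* **22** (4) P4.21. Theorem numbers refer to arXiv:1410.8424.

KONG, X., ZHANG, X. and ZHENG, W. (2022). Optimal and efficient circular designs with neighboring effects. arXiv:2206.00521.

LACAZE-MASMONTEIL, A. (2024). Decompositions of the wreath product of certain directed graphs into directed hamiltonian cycles. arXiv:2410.02109.

NG, L. L. (1998). Hamiltonian decomposition of lexicographic products of digraphs. *J. Combin. Theory Ser. B* **73** 119–129.

TILLSON, T. W. (1980). A Hamiltonian decomposition of $K^*_{2m}$, $2m\ge8$. *J. Combin. Theory Ser. B* **29** 68–74.

WILLIAMS, E. J. (1949). Experimental designs balanced for the estimation of residual effects of treatments. *Austral. J. Sci. Res. Ser. A* **2** 149–168.
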